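# Local minimizers of the ℓ₀-envelope model for SPECT reconstruction by a rescaled fixed-point proximity algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Li, Krol, Schmidtlein, Zeng and Xu reconstruct SPECT images by penalizing the Poisson likelihood with the Moreau envelope of the ℓ₀ norm. Their convergence theorem for the preconditioned fixed-point proximity algorithm (PFPA) concerns a fixed preconditioner and a two-variable reformulation. We show that the limit of PFPA need not be stationary for the envelope model itself. We then add a step that multiplies the image by one of two explicit constants. It needs no extra projection and acts at most an explicit number of times. From every positive initial image, the resulting sequence converges to a point that minimizes the envelope model on a neighbourhood of explicit radius.

This holds for uniformly positive diagonal preconditioners under the original step bound. It also holds for the EM preconditioner updated at every iteration, provided the step sizes are eventually constant, preserve positivity and give sufficient decrease. An explicit threshold, or backtracking, guarantees these conditions. With the EM preconditioner, convergence is linear when the limit satisfies strict complementarity. Otherwise $k$ times the image error tends to a nonzero vector, and $k^2$ times the objective error tends to an explicit positive constant.

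**Keywords:** SPECT, ℓ₀ norm, Moreau envelope, EM preconditioner, local minimizer, convergence rate

## 1. Introduction

Single photon emission computed tomography (SPECT) works with few counts, so a usable image requires regularization. Zheng et al [19] proposed to penalize the Poisson likelihood by the Moreau envelope of the ℓ₀ norm of framelet coefficients. We call the resulting objective $J(f)$ the *envelope model*. An auxiliary variable $y$ turns it into an objective $G(y,f)$ with the same global minimum, to which they apply PFPA. Their main result [19, theorem 5.9] states that PFPA, with damping $\alpha\in(0,1)$ and a small fixed preconditioner, converges to a local minimizer of $G$. They also give an $O(1/k)$ estimate for squared step lengths.

Three questions remain. First, the equivalence of $G$ and $J$ concerns global minimizers only. Local minimality for $G$ is a weak property, since optimizing over a prescribed support of $y$ already produces it (compare [14]). Second, the computations in [19] use the EM preconditioner, which changes at every iteration and degenerates as pixels approach zero. The theorem does not cover it, and its step bound vanishes with the additive counts $\gamma$. Third, no rate is given for the image or the objective. In addition, [19, proposition 5.4(iv)] infers the Cauchy property from square summability of the steps, which is not sufficient. We do not use that proposition.

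Identification of the support in finitely many steps goes back, for this family of algorithms, to Shen, Xu and Zeng [17]. Fang, Xu and Yan [6] proved convergence of an inexact version to a local minimizer of the ℓ₀ model. Nikolova [13] showed that coefficients of minimizers of nonconvex regularized least squares avoid an interval. Pang, Razaviyayn and Alvarado [16] reach directionally stationary points of difference-of-convex programs by solving a subproblem for each nearly active piece, or by choosing pieces at random. For $J$, the number of such pieces is exponential in the number of coefficients near the threshold. Our rescaling step replaces this search by two function values.

The analyses of EM-preconditioned methods in [9, 10] use a fixed metric. Eggermont [5] and Tseng, Bomze and Schachinger [18] studied multiplicative gradient steps for smooth problems. Modrzyk, Bretin and Maxim [12] obtained an $O(1/k)$ objective rate for multiplicative updates with convex regularizers. Chen and So [3] proved convergence of the entropic Bregman gradient method to critical points of relatively smooth subanalytic objectives, with a linear rate under conditions that include strict complementarity; see also [2]. Ouyang [15] found the Kurdyka–Łojasiewicz exponents $1/2$ and $3/4$ for square-transformed problems, which correspond to the two orders of convergence below. The order $1/k$ at a boundary also appears in [1, 8]. These works do not treat PFPA or local minimality for $J$.

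Our contributions are the following.

- Under either of the step conditions in section 4, rescaled PFPA converges to a local minimizer of $J$, with an explicit radius of optimality (theorem 5.4). Without rescaling this fails for every $\alpha\in(0,1]$ (example 6.1).
- For $\alpha<1$, unmodified PFPA with the continually updated EM preconditioner converges to a local minimizer of $G$, provided its initial step is below an explicit threshold. The threshold stays positive at $\gamma=0$ and tends to the classical EM step as the penalty weight tends to zero (proposition 4.2 and theorem 5.4).
- Under the same step conditions we determine the asymptotic rate, including its constant in the sublinear case. Uniqueness of the minimizer is not assumed (theorem 5.5).

Section 2 describes the models and section 3 compares their local minimizers. Section 4 gives the algorithm and section 5 its analysis. Section 6 contains examples, and section 7 concludes.

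## 2. The approximately sparse reconstruction model

Products, quotients and square roots of vectors are componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $A\in\mathbf R_+^{m\times d}$ be the system matrix, let $g,\gamma\in\mathbf R^m_+$ be the observed and additive counts, and let $D\in\mathbf R^{n\times d}$ be any matrix. For $\lambda,\beta>0$, put

$$s:=A^\top\mathbf 1,\qquad \mathcal I:=\{i:g_i>0\},\qquad \mu:=\lambda/\beta,\qquad \omega:=\|D\|.$$

We assume throughout that $s>0$ and that $(A\mathbf 1+\gamma)_i>0$ for $i\in\mathcal I$. For $f\ge0$, define

$$F(f):=\langle s,f\rangle-\sum_{i\in\mathcal I}g_i\ln(Af+\gamma)_i,\qquad h(y,f):=F(f)+\frac\mu2\|y-Df\|^2 .$$

Models (6) and (8) of [19] minimize, over $f\geq 0$, the functions

$$G(y,f):=h(y,f)+\lambda\|y\|_0,\qquad J(f):=\min_yG(y,f)=F(f)+\lambda\sum_{i=1}^n\min\{1,\chi_i(f)\},$$

where $\chi_i(f):=(Df)_i^2/(2\beta)$. The minimum over $y$ is attained at $\mathcal H(Df)$, where $\mathcal H$ sets to zero the entries of modulus at most $\sqrt{2\beta}$.

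For an index set $\Lambda$, let $\Pi_\Lambda$ be the coordinate projection, and define the convex function

$$\Phi_\Lambda(f):=F(f)+\frac\mu2\|Df-\Pi_\Lambda Df\|^2 .$$

If $\operatorname{supp}y=\Lambda$, then

$$G(y,f)=\Phi_\Lambda(f)+\lambda|\Lambda|+\frac\mu2\|y-\Pi_\Lambda Df\|^2. \tag{1}$$

Fix an initial pair $(y^0,f^0)$ with $f^0>0$, and set

$$\underline F:=\sum_i(g_i-\gamma_i)-\sum_{i\in\mathcal I}g_i\ln g_i,\qquad \Gamma:=G(y^0,f^0)-\underline F,\qquad R:=\big(\sqrt{\|g\|_1}+\sqrt\Gamma\big)^2 .$$

**Lemma 2.1.** *We have $F\ge\underline F$. The set $\Omega:=\{f\ge0:F(f)\le G(y^0,f^0)\}$ is compact and convex. On $\Omega$, we have $\langle s,f\rangle\le R$, and $(Af+\gamma)_i$ is bounded away from zero for $i\in\mathcal I$.*

**Proof.** Let $b:=Af+\gamma$. The inequality $\ln x\le x-1$, applied to $\sqrt{b_i/g_i}$, gives

$$F(f)-\underline F=\sum_i(b_i-g_i)+\sum_{i\in\mathcal I}g_i\ln(g_i/b_i)\ge\|\sqrt b-\sqrt g\|^2 .$$

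Hence $\langle s,f\rangle\le\|\sqrt b\|^2\le R$ on $\Omega$. Since $F$ is convex and lower semicontinuous, $\Omega$ is convex and compact. The continuous functions $b_i$, $i\in\mathcal I$, do not vanish on $\Omega$, because $F$ is finite there. □

## 3. Local minimizers of the two models

The two models differ locally when a coefficient lies near the threshold or on the wrong side of it. Define

$$\varepsilon:=\frac{\lambda}{2(\|g\|_1+\lambda)}\le\frac12,\qquad r:=\frac{\varepsilon\sqrt{2\beta}}7 .$$

We call $(y,f)$ *separated* if

$$\chi_i(f)\ge1+\varepsilon/3\ \text{ for } i\in\operatorname{supp}y,\qquad \chi_i(f)\le1-\varepsilon/3\ \text{ for } i\notin\operatorname{supp}y. \tag{2}$$

**Proposition 3.1.** *Let $f^\star$ minimize $\Phi_\Lambda$ on $\mathbf R^d_+$, and suppose that $y^\star:=\Pi_\Lambda Df^\star$ has support $\Lambda$. Then $(y^\star,f^\star)$ is a local minimizer of $G$. If the pair is also separated, then*

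$$G(y^\star,f^\star)=J(f^\star)\le J(f)\quad\text{for all } f\ge0 \text{ with } \|D(f-f^\star)\|_\infty\le r. \tag{3}$$

**Proof.** For the first claim we follow [19, lemma 5.8]. Near $y^\star$, the support of $y$ contains $\Lambda$. If it equals $\Lambda$, use (1). If it is larger, the penalty increases by at least $\lambda$, while $h$ is continuous at $(y^\star,f^\star)$.

For the second claim, note that $\sqrt{1+\varepsilon/3}\ge1+\varepsilon/7$ and $\sqrt{1-\varepsilon/3}\le1-\varepsilon/7$. Every $f$ in (3) therefore has $\chi_i(f)\ge1$ on $\Lambda$ and $\chi_i(f)\le1$ elsewhere. Thus $J(f)=\Phi_\Lambda(f)+\lambda|\Lambda|$ for all such $f$. □

The next lemma shows that every pair that is not separated can be improved by a fixed amount. The reason is that the penalty is concave as a function of the squared amplitude of the image, with a kink whenever a coefficient crosses the threshold.

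**Lemma 3.2.** *Let $f\ge0$ with $F(f)<\infty$, and put $f^\pm:=\sqrt{1\pm\varepsilon}\,f$. If $(y,f)$ is not separated, then*

$$\min\{J(f^+),J(f^-)\}\le G(y,f)-\lambda\varepsilon/12 .$$

**Proof.** For $\theta>0$,

$$F(\sqrt\theta f)+\tfrac12\|g\|_1\ln\theta=\sqrt\theta\,\langle s,f\rangle-\sum_{i\in\mathcal I}g_i\ln\big((Af)_i+\gamma_i\theta^{-1/2}\big).$$

The right side is concave in $\theta$, because sums of log-convex functions are log-convex. Evaluating at $\theta=1$ and $\theta=1\pm\varepsilon$ gives

$$F(f^+)+F(f^-)-2F(f)\le-\tfrac12\|g\|_1\ln(1-\varepsilon^2)\le\tfrac23\|g\|_1\varepsilon^2\le\lambda\varepsilon/3. \tag{4}$$

Write $\chi_i:=\chi_i(f)$. Put $b_i:=1$ for $i\in\operatorname{supp}y$ and $b_i:=\chi_i$ otherwise, so that $G(y,f)\ge F(f)+\lambda\sum_ib_i$. By concavity, for every $i$,

$$m_i:=\min\{1,(1+\varepsilon)\chi_i\}+\min\{1,(1-\varepsilon)\chi_i\}\le2\min\{1,\chi_i\}\le2b_i .$$

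Now let $i$ violate (2), and use $m_i\le1+(1-\varepsilon)\chi_i$. If $i\in\operatorname{supp}y$, then

$$2b_i-m_i\ge1-(1-\varepsilon)(1+\varepsilon/3)\ge\varepsilon/2 .$$

If $i\notin\operatorname{supp}y$, then

$$2b_i-m_i\ge(1+\varepsilon)\chi_i-1\ge(1+\varepsilon)(1-\varepsilon/3)-1\ge\varepsilon/2 .$$

Summing over all indices and adding (4), we obtain $J(f^+)+J(f^-)\le2G(y,f)-\lambda\varepsilon/6$. □

In particular, every global minimizer of $G$ is separated. The margin $\varepsilon$ does not depend on $A$, $D$ or $\gamma$.

## 4. A rescaled preconditioned fixed-point proximity algorithm

For $\alpha\in(0,1]$ and a diagonal matrix $P$, the PFPA step of [19] maps $(y,f)$ to

$$y'\in\operatorname{prox}_{\alpha\beta\|\cdot\|_0}\big(\alpha Df+(1-\alpha)y\big),\qquad f'=\max\{f-\beta P\nabla_fh(y',f),\,0\}. \tag{5}$$

The proximity operator keeps entries of modulus greater than $\sqrt{2\alpha\beta}$ and sets smaller ones to zero. Ties may be resolved arbitrarily.

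**Algorithm 1 (rescaled PFPA).** For $k=0,1,\dots$:

1. Compute $(y',f')$ from $(y^k,f^k)$ by (5) with $P=P^k$.
2. If $(y',f')$ is separated, take it as $(y^{k+1},f^{k+1})$. Otherwise let $f^{k+1}$ be whichever of $\sqrt{1\pm\varepsilon}\,f'$ has the smaller value of $J$, and put $y^{k+1}:=\mathcal H(Df^{k+1})$.

Step 2 uses only $Af'$ and $Df'$, from which the next iteration's projection and transform follow by scaling. By *PFPA* we mean the iteration that always accepts $(y',f')$.

To state the step conditions, define for $a\ge0$ and $b>0$, with $0\ln0=0$,

$$\mathcal K(a,b):=\sum_js_j\Big(a_j\ln\frac{a_j}{b_j}-a_j+b_j\Big)\ge\sum_j\frac{s_j(a_j-b_j)^2}{2\max\{a_j,b_j\}}. \tag{6}$$

The inequality is Taylor's formula for $x\ln x$. We consider two regimes.

**(U)** We have $\gamma>0$, and the diagonal entries of all $P^k$ lie in an interval $[\underline p,\bar p]$ with $\underline p>0$ and $\bar p(\beta L+\lambda\omega^2)<2$. Here $L:=\|A\|^2\|g\|_\infty/\min_i\gamma_i^2$.

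**(EM)** We have $P^k=\tau_k\operatorname{diag}(f^k/s)$, and $t_k:=\beta\tau_k>0$ is eventually constant. For some $\sigma>0$, every step satisfies

$$f'>0,\qquad h(y',f')\le h(y',f)-\sigma\mathcal K(f',f). \tag{7}$$

For constant $P^k$, condition (U) is the hypothesis of [19, theorem 5.9]. Under (U), the descent lemma and the projection inequality give

$$h(y',f')\le h(y',f)-\Big(\frac1{\beta\bar p}-\frac{L+\mu\omega^2}2\Big)\|f'-f\|^2, \tag{8}$$

and the coefficient in parentheses is positive. Put $\nu:=\mu(1-\alpha)/\alpha$.

**Lemma 4.1.** *In (5), $G(y',f)+\frac\nu2\|y'-y\|^2\le G(y,f)$.*

**Proof.** The vector $y'$ minimizes $\lambda\|z\|_0+\frac\mu{2\alpha}\|z-\alpha Df-(1-\alpha)y\|^2$ over $z$. This function differs by a constant from $G(z,f)+\frac\nu2\|z-y\|^2$. Compare $z=y'$ with $z=y$. □

We next show how to guarantee (7). Define

$$\eta:=\frac{\omega\sqrt{2\mu R}}{\min_js_j},\qquad t_\star:=\frac1{\max\{1+\eta,\eta^2\}} .$$

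**Proposition 4.2.** *Let $f>0$ and $G(y,f)\le G(y^0,f^0)$. If $\beta P=t\operatorname{diag}(f/s)$ with $0<t<t_\star$, then (7) holds with $\sigma=1/t-\eta^2>0$.*

**Proof.** Put

$$q_j:=\frac1{s_j}\sum_{i\in\mathcal I}\frac{g_iA_{ij}}{(Af+\gamma)_i},\qquad p:=\frac{\mu D^\top(Df-y')}{s},\qquad c:=t(\mathbf 1+p),\qquad u:=tq-c .$$

By lemmas 2.1 and 4.1, $\frac\mu2\|Df-y'\|^2\le\Gamma\le R$. Hence $|p_j|\le\eta$ and $c_j<1$. It follows that $u_j>-1$ and $f'=f(\mathbf 1+u)>0$. Since $s_jf_j\le R$ and $s_jf_jq_j\le\|g\|_1\le R$, we also have

$$s_jf_j'\le R(1-t+t\eta)+tR\le2R. \tag{9}$$

We use the classical EM majorization (see [4]). Jensen's inequality gives

$$\ln\frac{(Af'+\gamma)_i}{(Af+\gamma)_i}\ge\sum_j\frac{A_{ij}f_j}{(Af+\gamma)_i}\ln(1+u_j),\qquad i\in\mathcal I .$$

Expanding the quadratic part of $h$, we obtain

$$h(y',f')-h(y',f)\le\frac1t\sum_js_jf_j\big[c_ju_j-(c_j+u_j)\ln(1+u_j)\big]+\frac{\mu\omega^2}2\|f'-f\|^2 .$$

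The bracket is nondecreasing in $c_j$, because $u_j\ge\ln(1+u_j)$. Replacing $c_j$ by $1$ bounds the first term by $-\mathcal K(f',f)/t$. By (6) and (9), the second term is at most $\eta^2\mathcal K(f',f)$. □

Lemmas 3.2 and 4.1 and inequality (7) keep $G$ below its initial value. By induction, either of the following rules therefore yields (EM), with or without rescaling.

- **The rule of [19, algorithm 1], started with $\beta\tau_0<t_\star$.** That rule only halves $\tau_k$, down to a positive floor, so $\tau_k$ is eventually constant.
- **Backtracking from any $\tau_0>0$.** Fix $\sigma\in(0,1]$, never increase $\tau$, and halve it whenever (7) fails. No further halving occurs once $\beta\tau\le t_\star/2$.

## 5. Convergence analysis

We first identify the support, then prove convergence in each regime, and finally determine the rate. In this section a *run* is a sequence generated under (U) or (EM) from $(y^0,f^0)$ with $f^0>0$, either by PFPA with $\alpha\in(0,1)$ or by algorithm 1 with $\alpha\in(0,1]$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, where $C$ may depend on the run.

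**Lemma 5.1.** *Along a run, $G(y^k,f^k)$ is nonincreasing and $f^k\in\Omega$. Algorithm 1 rescales at most $12\Gamma/(\lambda\varepsilon)$ times. For all large $k$, the iterates satisfy (5) and $\operatorname{supp}y^k$ equals a fixed set $\Lambda$.*

**Proof.** Monotonicity follows from lemmas 3.2 and 4.1 and inequalities (7) and (8). The total decrease is at most $\Gamma$, and each rescaling contributes at least $\lambda\varepsilon/12$.

Consider the iterates after the last rescaling, if there is one. For $\alpha<1$, lemma 4.1 gives $y^{k+1}-y^k\to0$. Nonzero entries of $y^k$ have modulus at least $\sqrt{2\alpha\beta}$, so the support is eventually constant, as in [17]. For $\alpha=1$, the pair $(y^k,f^k)$ is separated, so thresholding $Df^k$ returns the support of $y^k$. □

From now on $k$ is large. Write $\Phi:=\Phi_\Lambda$, $\Pi:=\Pi_\Lambda$ and $\delta^k:=y^{k+1}-y^k$. Since $y^{k+1}=\alpha\Pi Df^k+(1-\alpha)y^k$,

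$$\Pi Df^k-y^k=\delta^k/\alpha,\qquad \nabla_fh(y^{k+1},f^k)=\nabla\Phi(f^k)+\nu D^\top\delta^k. \tag{10}$$

Let $\Phi^\star$ be the minimum of $\Phi$ on $\mathbf R^d_+$ and $X$ its set of minimizers. The set $X$ is nonempty, and it lies in $\Omega$ because $F\le\Phi$ and $\Phi^\star\le G(y^k,f^k)$. By (1),

$$\Delta_k:=G(y^k,f^k)-\lambda|\Lambda|-\Phi^\star=\Phi(f^k)-\Phi^\star+\frac\mu{2\alpha^2}\|\delta^k\|^2. \tag{11}$$

Also by (1), the update of $y$ lowers $G$ by exactly $\frac{\mu(2-\alpha)}{2\alpha}\|\delta^k\|^2$.

Let $E$ consist of the rows of $A$ indexed by $\mathcal I$ and the rows of $D$ outside $\Lambda$. Then $\Phi(f)=\langle s,f\rangle+\psi(Ef)$. By lemma 2.1, $\psi$ is smooth with positive definite Hessian near the compact convex set $E\Omega$. Hence, for $f,\hat f\in\Omega$,

$$\Phi(f)-\Phi(\hat f)-\langle\nabla\Phi(\hat f),f-\hat f\rangle\asymp\|E(f-\hat f)\|^2,\qquad \|\nabla\Phi(f)-\nabla\Phi(\hat f)\|\le C\|E(f-\hat f)\|, \tag{12}$$

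where $\asymp$ denotes two-sided bounds with positive constants. Thus $Ef$ and $\zeta:=\nabla\Phi(f)\ge0$ are constant on $X$. For any $\hat f\in X$ and $f\in\Omega$,

$$X=\{x\ge0:Ex=E\hat f,\ \langle\zeta,x\rangle=0\},\qquad \Phi(f)-\Phi^\star\asymp\langle\zeta,f\rangle+\|E(f-\hat f)\|^2. \tag{13}$$

Regime (U) is handled by the error-bound argument of Luo and Tseng [11], which we include for completeness.

**Proposition 5.2.** *Under (U), $\Delta_k$ tends to zero geometrically, and $(y^k,f^k)$ converges R-linearly to $(\Pi Df^\star,f^\star)$ for some $f^\star\in X$.*

**Proof.** Hoffman's bound [7] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. With (13) and the compactness of $\Omega$, it gives $\operatorname{dist}(f,X)^2\le C(\Phi(f)-\Phi^\star)$ on $\Omega$.

Put $\ell_k:=\|\delta^k\|+\|f^{k+1}-f^k\|$. By (8), $\ell_k^2\lesssim\Delta_k-\Delta_{k+1}$. The vector

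$$(\beta P^k)^{-1}(f^k-f^{k+1})-\nabla_fh(y^{k+1},f^k)$$

is normal to $\mathbf R^d_+$ at $f^{k+1}$. By (10) and (12), its sum with $\nabla\Phi(f^{k+1})$ has norm $O(\ell_k)$. Convexity gives $\Phi(f^{k+1})-\Phi^\star\lesssim\ell_k\operatorname{dist}(f^{k+1},X)$, and hence $\Phi(f^{k+1})-\Phi^\star\lesssim\ell_k^2$.

Moreover, $\delta^{k+1}=(1-\alpha)\delta^k+\alpha\Pi D(f^{k+1}-f^k)=O(\ell_k)$. Therefore $\Delta_{k+1}\lesssim\Delta_k-\Delta_{k+1}$. Both $\Delta_k$ and $\ell_k$ decay geometrically, and the claim follows from (10) and (11). □

Under (EM), let $t$ be the final step size. Then

$$f^{k+1}=f^k(\mathbf 1+u^k),\qquad su^k=-t\big(\nabla\Phi(f^k)+\nu D^\top\delta^k\big),\qquad u^k_j>-1. \tag{14}$$

The vectors $u^k$ are bounded, so (6) and (7) give

$$\Theta_k:=\|\delta^k\|^2+\sum_jf_j^k(u_j^k)^2\lesssim\Delta_k-\Delta_{k+1}. \tag{15}$$

As in the convex theory [5], we use $\mathcal K$ as a Lyapunov function. For $\hat x\ge0$, $x>0$ and $u>-\mathbf 1$,

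$$\mathcal K(\hat x,x(\mathbf 1+u))-\mathcal K(\hat x,x)=\langle su,x-\hat x\rangle+\sum_js_j\hat x_j\big(u_j-\ln(1+u_j)\big). \tag{16}$$

**Proposition 5.3.** *Under (EM), $(y^k,f^k)$ converges to $(\Pi Df^\star,f^\star)$ for some $f^\star\in X$. The support of $f^\star$ contains the support of every element of $X$.*

**Proof.** We first show that all cluster points are optimal, by an argument familiar from affine scaling. By (15), $\delta^k\to0$ and $f^{k+1}-f^k\to0$, and every cluster point $\bar f$ satisfies $\bar f\,\nabla\Phi(\bar f)=0$. Two cluster points with the same support therefore satisfy

$$\langle\nabla\Phi(\bar f)-\nabla\Phi(\tilde f),\bar f-\tilde f\rangle=0 .$$

By (12) they have the same gradient. The bounded sequence $\nabla\Phi(f^k)$ thus has finitely many cluster points, and its increments tend to zero, so it converges.

If its limit had a negative $j$th entry, (14) would force $f_j^k\to\infty$. The limit is therefore nonnegative, and every cluster point of $f^k$ lies in $X$. Consequently $\Delta_k\to0$ and $u^k\to-t\zeta/s$.

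For $\hat f\in X$, put

$$V_k:=\mathcal K(\hat f,f^k)+\frac{t\nu}2\|y^k-\Pi D\hat f\|^2 .$$

By (10), and since $\alpha\le1$,

$$\langle\delta^k,D(f^k-\hat f)\rangle=\langle\delta^k,y^k-\Pi D\hat f\rangle+\frac{\|\delta^k\|^2}\alpha\ge\tfrac12\|y^{k+1}-\Pi D\hat f\|^2-\tfrac12\|y^k-\Pi D\hat f\|^2 .$$

If $\hat f_j>0$, then $\zeta_j=0$ and $u_j^k\to0$. Hence (14), (16) and the convexity of $\Phi$ give

$$V_{k+1}\le V_k-t\big(\Phi(f^k)-\Phi^\star\big)+C\sum_j\hat f_j(u_j^k)^2. \tag{17}$$

Take $\hat f$ to be a cluster point $f^\star$. There is $\theta>0$ such that $V_k\le\theta$ implies $f^k\ge f^\star/2$. In that case the last sum in (17) is at most $2\Theta_k$. By (15), for a suitable $C_1$ the quantity $W_k:=V_k+C_1\Delta_k$ satisfies

$$W_{k+1}\le W_k-t\big(\Phi(f^k)-\Phi^\star\big)\quad\text{whenever } W_k\le\theta .$$

Since $\liminf W_k=0$, we conclude that $W_k\to0$ and $\sum_k(\Phi(f^k)-\Phi^\star)<\infty$. Thus $f^k\to f^\star$, and $y^k\to\Pi Df^\star$ by (10). By (11) and (15), $\sum_k\Delta_k<\infty$.

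Finally, let $\hat f\in X$ be arbitrary. If $\hat f_j>0$, then (11)–(14) give $(u_j^k)^2\lesssim\Delta_k$. By (17), $V_k$ is bounded, which forces $f_j^\star>0$. □

These results combine into the main theorem.

**Theorem 5.4.** *Let $f^0>0$ and let $y^0$ be arbitrary. Assume (U) or (EM).*

*(i) If $\alpha\in(0,1)$, the sequence generated by PFPA converges to a local minimizer of $G$.*

*(ii) If $\alpha\in(0,1]$, algorithm 1 rescales at most $24\Gamma(\|g\|_1+\lambda)/\lambda^2$ times, and its sequence converges to a separated local minimizer $(y^\star,f^\star)$ of $G$. Moreover, $f^\star$ is a local minimizer of the envelope model:*

$$J(f^\star)\le J(f)\quad\text{whenever } f\ge0\ \text{ and }\ \|D(f-f^\star)\|_\infty\le\frac{\lambda\sqrt{2\beta}}{14(\|g\|_1+\lambda)} .$$

**Proof.** By propositions 5.2 and 5.3, the sequence converges to $(y^\star,f^\star)$ with $f^\star\in X$ and $y^\star=\Pi Df^\star$. The entries of $y^\star$ on $\Lambda$ have modulus at least $\sqrt{2\alpha\beta}$, so $\operatorname{supp}y^\star=\Lambda$. The first part of proposition 3.1 applies.

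For algorithm 1, lemma 5.1 bounds the number of rescalings. All iterates after the last one are separated. Their support is eventually fixed, so (2) passes to the limit, and (3) follows. □

To describe the rate, note that $\zeta=\nabla_fh(y^\star,f^\star)$ and $\Delta_k=G(y^k,f^k)-G(y^\star,f^\star)$. Partition the pixels into

$$B:=\{j:f_j^\star>0\},\qquad N:=\{j:\zeta_j>0\},\qquad Z:=\{j:f_j^\star=\zeta_j=0\}.$$

Strict complementarity means $Z=\emptyset$. If $Z\neq\emptyset$, define

$$\kappa:=\min\big\{\langle v,\nabla^2\Phi(f^\star)v\rangle:\ v_N=0,\ v_Z\ge0,\ \langle s_Z,v_Z\rangle=1\big\}. \tag{18}$$

**Theorem 5.5.** *Consider either sequence in theorem 5.4.*

*(i) Under (U), or under (EM) with $Z=\emptyset$, the iterates and objective values converge R-linearly.*

*(ii) Under (EM) with $Z\ne\emptyset$ and final step size $t$, we have $\kappa>0$ and*

$$\lim_{k\to\infty}k^2\Delta_k=\frac1{2\kappa t^2},\qquad \lim_{k\to\infty}k(f^k-f^\star)=\frac{v^\star}{\kappa t}\neq0,$$

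*where $v^\star$ is a minimizer in (18). For algorithm 1, $k^2(J(f^k)-J(f^\star))$ has the same limit as $k^2\Delta_k$.*

**Proof.** In view of proposition 5.2, we may assume (EM).

*Step 1: reduction to the pixels in $Z$.* After multiplying $E$ on the left by an invertible matrix, we may assume $\nabla^2\Phi(f^\star)=E^\top E$. Let $E_B$ and $E_Z$ be the corresponding column blocks, and let $Q$ be the orthogonal projection onto $\ker E_B^\top$. Put $M:=QE_Z$ and $S:=M^\top M$.

Suppose that $w\ge0$ and $Mw=0$. Then some $v$ has $v_N=0$, $v_Z=w$ and $Ev=0$. By (13), $f^\star+\theta v\in X$ for small $\theta>0$, so proposition 5.3 forces $w=0$. By compactness,

$$\|Mw\|\ge c\|w\|\quad\text{for all } w\ge0, \tag{19}$$

with $c>0$. Minimizing over $v_B$ in (18) gives

$$\kappa=\min\{\langle w,Sw\rangle:w\ge0,\ \langle s_Z,w\rangle=1\}>0\qquad\text{if } Z\ne\emptyset .$$

Put $e^k:=E(f^k-f^\star)$, $w^k:=f_Z^k$ and $\rho_k:=\sqrt{\Theta_k}+\Delta_k$. We have $\|e^k\|^2\lesssim\Delta_k$, $\Theta_k\lesssim\Delta_k$ and

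$$\nabla\Phi(f^k)=\zeta+E^\top e^k+O(\Delta_k).$$

For $j\in N$, $u_j^k$ has a negative limit. Hence $f_N^k$ decays geometrically and $\|f_N^k\|\lesssim\Theta_k$. For $j\in B$, $f_j^k$ is bounded away from zero, so $\|u_B^k\|^2\lesssim\Theta_k$. By (14), $E_B^\top e^k=O(\rho_k)$. It follows that

$$(I-Q)e^k=O(\rho_k),\qquad Qe^k=Mw^k+O(\|f_N^k\|),\qquad s_Zu_Z^k=-tSw^k+O(\rho_k). \tag{20}$$

By (19) and (20), $\|w^k\|\lesssim\sqrt{\Delta_k}$. Inserting (20) into (11) and (13), and absorbing a term $O(\Delta_k^2)$, we obtain

$$\Delta_k\lesssim\|Mw^k\|^2+\Theta_k. \tag{21}$$

If $Z=\emptyset$, then $\Delta_k\lesssim\Theta_k\lesssim\Delta_k-\Delta_{k+1}$, so $\Delta_k$ decays geometrically. The squared steps are $O(\Theta_k)$, and (i) follows.

*Step 2: an upper bound.* Let $Z\ne\emptyset$. Then $\Delta_k>0$, because $w^k>0$. By (20) and the Cauchy–Schwarz inequality,

$$\|Mw^k\|^2\lesssim\sum_{j\in Z}f_j^k|u_j^k|+\|w^k\|\rho_k\lesssim\Delta_k^{1/4}\Theta_k^{1/2}+\Delta_k^{3/2}.$$

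With (21), this gives $\Delta_k^{3/2}\lesssim\Theta_k\lesssim\Delta_k-\Delta_{k+1}$. By convexity of $x^{-1/2}$, the increments $\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}$ are bounded below by a positive constant. Therefore

$$\Delta_k\lesssim k^{-2},\qquad \sum_{l\ge k}\Theta_l\lesssim k^{-2},\qquad \sum_k\rho_k<\infty. \tag{22}$$

The last assertion follows from the Cauchy–Schwarz inequality on dyadic blocks.

*Step 3: the limit of $kw^k$.* The vectors $x^k:=tkw^k$ are bounded and positive. Define

$$\varphi(x):=\tfrac12\langle x,Sx\rangle-\langle s_Z,x\rangle .$$

By (20), $x^{k+1}=x^k(\mathbf 1+a^k)$, where $a^k=O(1/k)$ and

$$s_Za^k=-\frac1k\nabla\varphi(x^k)+O(\rho_k+k^{-2}).$$

By (19), the convex function $\varphi$ attains its minimum on the nonnegative orthant. For any minimizer $\hat x$, identity (16) on the indices $Z$ gives

$$\mathcal K(\hat x,x^{k+1})\le\mathcal K(\hat x,x^k)-\frac{\varphi(x^k)-\varphi(\hat x)}k+O(\rho_k+k^{-2}).$$

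The errors are summable. Hence $\mathcal K(\hat x,x^k)$ converges for every minimizer $\hat x$, and $\sum_k(\varphi(x^k)-\min\varphi)/k<\infty$. Some subsequence therefore tends to a minimizer $x^\star$. Taking $\hat x=x^\star$ shows that the whole sequence does. Minimizing $\varphi$ along rays gives

$$\langle x^\star,Sx^\star\rangle=\langle s_Z,x^\star\rangle=1/\kappa. \tag{23}$$

*Step 4: the objective.* Taylor expansion, (11), (20) and (22) yield

$$\Delta_k=\tfrac12\|Mw^k\|^2+b_k+O(k^{-3}),\qquad b_k:=\tfrac12\|(I-Q)e^k\|^2+\frac\mu{2\alpha^2}\|\delta^k\|^2,$$

with $0\le b_k\lesssim\Theta_k+k^{-4}$. By (23), $\liminf k^2\Delta_k\ge1/(2\kappa t^2)$.

By (22), some $l\in[k-\sqrt k,k]$ has $\Theta_l\lesssim k^{-5/2}$. Monotonicity gives

$$\Delta_k\le\Delta_l=\frac{1+o(1)}{2\kappa t^2k^2}.$$

This proves the first limit and shows that $k^2b_k\to0$. In particular,

$$k\delta^k\to0,\qquad ke^k\to Mx^\star/t. \tag{24}$$

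For algorithm 1, separation gives $J(f^k)-J(f^\star)=\Phi(f^k)-\Phi^\star=\Delta_k-o(k^{-2})$.

*Step 5: the image.* It remains to control the directions in $\mathcal V:=\{v:\operatorname{supp}v\subseteq B,\ Ev=0\}$. For $v\in\mathcal V$ we have $\langle\nabla\Phi(f^k),v\rangle=\langle\zeta,v\rangle=0$. Hence (14) gives

$$\sum_{j\in B}s_jv_j\ln\frac{f_j^{k+1}}{f_j^k}+t\nu\langle\delta^k,Dv\rangle=O(\Theta_k).$$

Sum this from $k$ to infinity, and put $\xi^k:=f^k-f^\star$. By (10), $y^k-y^\star=\Pi D\xi^k-\delta^k/\alpha$. Using (22) and (24), we obtain

$$\mathcal B(v,\xi^k)=o(1/k)+O(\|\xi^k\|^2),\qquad \mathcal B(v,\xi):=\sum_{j\in B}\frac{s_jv_j\xi_j}{f_j^\star}+t\nu\langle\Pi Dv,\Pi D\xi\rangle .$$

The form $\mathcal B$ is positive definite on $\mathcal V$. The linear map $T\xi:=(\xi_N,\xi_Z,E\xi,\mathcal B(\cdot,\xi)|_{\mathcal V})$ is therefore injective, and

$$kT\xi^k=(0,\,x^\star/t,\,Mx^\star/t,\,0)+o(1)+O(k\|\xi^k\|^2).$$

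Injectivity gives $\|\xi^k\|\lesssim1/k+\|\xi^k\|^2$, so $\xi^k=O(1/k)$. The last error term then vanishes, and $k\xi^k$ converges. Write its limit as $v^\star/(\kappa t)$. Then $v^\star_N=0$, $v^\star_Z=\kappa x^\star$ and $Ev^\star=\kappa Mx^\star$. By (23), $v^\star$ attains the minimum in (18). □

## 6. Examples

The following examples show the limits of these results. In each, $m=n=d=1$ and $A=D=1$.

**Example 6.1 (PFPA can miss every local minimizer of $J$).** Let $\alpha\in(0,1]$ and $\gamma>0$. Suppose that $\hat f:=g-\gamma$ lies in $[\sqrt{2\alpha\beta},\sqrt{2\beta}]$, and take $y^0,f^0>\hat f$. As long as both iterates exceed $\hat f$, PFPA reads

$$y^{k+1}-\hat f=\alpha(f^k-\hat f)+(1-\alpha)(y^k-\hat f),$$

$$f^{k+1}-\hat f=\Big(1-\frac{\beta P^k}{f^k+\gamma}-\lambda P^k\Big)(f^k-\hat f)+\lambda P^k(y^{k+1}-\hat f).$$

For a small constant preconditioner, or a small constant EM step, the coefficients in the second line are positive and their sum is uniformly less than one. Both iterates stay above $\hat f$, and $\max\{y^k,f^k\}-\hat f$ contracts every two steps. The limit is $(\hat f,\hat f)$.

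The left derivative of $J$ at $\hat f$ is $\mu\hat f>0$, so $\hat f$ is not a local minimizer. If $\hat f<\sqrt{2\beta}$, then $J$ is differentiable there and $\hat f$ is not even stationary. For $\alpha<1$, this occurs on an open set of data and initial points.

**Example 6.2 (the margin has the optimal order).** Let $\gamma=0$, $2\beta=g^2$ and $\lambda\le g$. Then $J$ is strictly convex on $(0,g]$ and strictly increasing on $[g,\infty)$. Its only local minimizer is $f^\star=gx$, where $x>0$ solves $x+(2\lambda/g)x^2=1$. Thus

$$0<1-\chi_1(f^\star)=1-x^2\le4\lambda/g\le16\varepsilon .$$

No algorithm can guarantee a local minimizer of $J$ with a margin of larger order than that in (2).

**Example 6.3 (EM steps above one).** Let $t>1$, $g=1$ and $\gamma=1/2$, and take $y^0=f^0$ sufficiently large. For every $\lambda>0$, the first step gives $f^1=0$, and the EM preconditioner keeps the image at zero. The limit $(0,0)$ is not a local minimizer, since $\partial_fh(0,0)=-1$. On the other hand, $t_\star\to1$ as $\lambda\to0$ with the remaining data fixed. The limiting value of the threshold therefore cannot be increased.

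**Example 6.4 (the sublinear case).** Let $g=\gamma=1$, $y^0=0$ and $0<f^0<\sqrt\beta$, and use a constant EM step $t<t_\star$. Then $y^k=0$, no rescaling occurs, and $f^k$ decreases to $0$. Here $Z=\{1\}$ and $\kappa=1+\mu$, so $f^k\sim1/((1+\mu)tk)$.

The same behaviour occurs in any dimension if $g>0$ and the limit fits the model exactly, that is, $Af^\star+\gamma=g$ and $y^\star=Df^\star$. Then $\zeta=0$, and a single zero pixel makes the image error of exact order $1/k$.

## 7. Conclusions

Comparing two scalar multiples of the current image suffices to move PFPA away from the spurious local minimizers of the two-variable model. Under (U) or (EM), the rescaled algorithm converges to a local minimizer of the envelope model. The EM preconditioner need not be frozen, and its asymptotic speed is decided by strict complementarity at the limit.

The guarantees remain local, and the radius $r$ is small when the total count is large. The threshold $t_\star$ is conservative, while backtracking allows larger steps. The rates in theorem 5.5 are asymptotic, and we have not bounded the iteration at which the final support is reached. We have not studied the effect of rescaling on image quality.

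## References

[1] Azizian W, Iutzeler F, Malick J and Mertikopoulos P 2024 The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness *SIAM J. Optim.* **34**

[2] Chen H, Fan J and So A M-C 2026 A unified framework for iterate convergence of Bregman proximal methods arXiv:2608.05536

[3] Chen H and So A M-C 2026 On the iterate convergence of Bregman projected gradient method arXiv:2608.05035

[4] De Pierro A R 1993 On the relation between the ISRA and the EM algorithm for positron emission tomography *IEEE Trans. Med. Imaging* **12** 328–33

[5] Eggermont P P B 1990 Multiplicative iterative algorithms for convex programming *Linear Algebra Appl.* **130** 25–42

[6] Fang R, Xu Y and Yan M 2024 Inexact FPPA for the ℓ₀ sparse regularization problem arXiv:2404.17689

[7] Hoffman A J 1952 On approximate solutions of systems of linear inequalities *J. Res. Natl Bur. Stand.* **49** 263–5

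[8] Holmes M H 2027 Scale-invariant solutions of overdetermined linear systems arXiv:2612.48639

[9] Krol A, Li S, Shen L and Xu Y 2012 Preconditioned alternating projection algorithms for maximum a posteriori ECT reconstruction *Inverse Problems* **28** 115005

[10] Lin Y, He Y, Schmidtlein C R and Han D 2024 An accelerated preconditioned proximal gradient algorithm with a generalized Nesterov momentum for PET image reconstruction arXiv:2409.13344

[11] Luo Z-Q and Tseng P 1992 On the linear convergence of descent methods for convex essentially smooth minimization *SIAM J. Control Optim.* **30** 408–25

[12] Modrzyk T, Bretin E and Maxim V 2026 Right Bregman proximal gradient with application to Poisson inverse problems arXiv:2610.06579

[13] Nikolova M 2005 Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares *Multiscale Model. Simul.* **4** 960–91

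[14] Nikolova M 2013 Description of the minimizers of least squares regularized with ℓ₀-norm. Uniqueness of the global minimizer *SIAM J. Imaging Sci.* **6** 904–37

[15] Ouyang W 2025 Variational properties and KL exponent of square-transformed polyhedral composite optimization arXiv:2506.10110

[16] Pang J-S, Razaviyayn M and Alvarado A 2017 Computing B-stationary points of nonsmooth DC programs *Math. Oper. Res.* **42** 95–118

[17] Shen L, Xu Y and Zeng X 2016 Wavelet inpainting with the ℓ₀ sparse regularization *Appl. Comput. Harmon. Anal.* **41** 26–53

[18] Tseng P, Bomze I M and Schachinger W 2011 A first-order interior-point method for linearly constrained smooth optimization *Math. Program.* **127** 399–424

[19] Zheng W, Li S, Krol A, Schmidtlein C R, Zeng X and Xu Y 2019 Sparsity promoting regularization for effective noise suppression in SPECT image reconstruction *Inverse Problems* **35** 115011
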